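# Quantum Reservoir Computing in Polynomial Dimension: Compression and Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of an $n$-qubit reservoir has $4^n$ coordinates. We show that, when the input is injected through a mixed state or a depolarised gate, only polynomially many of them matter at any fixed accuracy. For weakly dependent inputs, every such reservoir with the echo state property is simulated to root-mean-square error $\varepsilon$, for all observables at once, by a classical state-affine system of dimension $C_\varepsilon n^{O(\log(1/\varepsilon))}$. The bound depends neither on the dynamics nor on the length of the memory. For independent inputs we find the exact exponent of $n$, and we characterise the state encodings, pure or mixed, for which compression is possible. We deduce that the class of all contractive $n$-qubit reservoirs has sample complexity $n^{\Theta(\log(1/\varepsilon))}$ at fixed accuracy, although uniform convergence of the empirical risk requires exponentially many samples.

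## 1. Introduction

*Quantum reservoir computing (QRC)* processes a time series by feeding it into a fixed open quantum system and training a readout of the resulting state (Fujii and Nakajima, 2017). Much of its appeal comes from a dimension count. A reservoir of $n$ qubits is a *state-affine system* with $4^n$ coordinates (Martínez-Peña and Ortega, 2023), so a small device might do the work of an exponentially large classical reservoir.

The same count is a concern for generalisation. Building on Gonon et al. (2020), Chmielewski, Amini and Mikael (2025) bounded the risk of parametrised classes of contractive quantum reservoirs. Their bounds converge in the number of samples but grow exponentially with $n$. The hope and the concern lead to one question: how much of the exponential dimension can an input signal actually reach?

In this paper we answer this question under the input assumptions of Chmielewski et al., for a class that contains both of their reservoir models. Theorem 4 replaces any $n$-qubit reservoir in this class by a classical one of dimension $C_\varepsilon n^{O(\log(1/\varepsilon))}$. We assume that the reservoir forgets its initial state, but assume nothing about the rate. For independent inputs, Theorem 7 gives the exact exponent: the dimension is $\Theta(n^d)$ when $\eta^{d+1}<\varepsilon<\eta^d$, where $\eta$ is a correlation coefficient of the injection. Theorems 8 and 9 give the statistical consequences. For the class of all contractive reservoirs, the exponential is unavoidable in bounds on the uniform deviation, yet learning requires only polynomially many samples.

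The closest earlier results are those of Huang et al. (2023) and Chen et al. (2024). They show that under suitable product distributions, expectation values are close to polynomials of degree $O(\log(1/\varepsilon))$. For a reservoir with independent inputs and memory length $L$, this gives $L^{O(\log(1/\varepsilon))}$ features. Chen et al. raise dependent distributions as an open question, and Lemma 2 treats one such family. Our main step is to replace $L$, which is not bounded by any function of $n$, by $n$ itself, while keeping a recursive model.

Senge (2026, Section 10.30.52) reports polynomial Rademacher bounds for parametrised contractive classes. By Theorem 9, bounds of that kind cannot cover all reservoirs and observables. Hu et al. (2023), Kim et al. (2026) and Li et al. (2026) measure the resolvable capacity of a given quantum system. Polloreno (2025) bounds the single-run capacity of stochastic reservoirs under physical restrictions on their dynamics. We know of no earlier subexponential bound on the dimension of a simulator that holds for arbitrary dynamics and memory.

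Section 2 sets up the framework. Section 3 introduces the reservoir class and states the compression theorem. Section 4 treats independent inputs, and Section 5 contains the risk bounds. The longer proofs are in the appendices.

## 2. Framework

### 2.1 General definitions

**Input Process.** Let $(\xi_t)_{t\in\mathbb Z}$ be i.i.d. *innovations* with values in $\mathcal X$. The input is the causal Bernoulli shift $V_t=G(\xi_{\le t})\in D_v$. For functions of $\xi_{\le0}$, we write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L^2$. Every such function has an orthogonal Hoeffding decomposition $F=\sum_IF_I$ over finite sets $I$ of times, and $F_I$ is said to have *degree* $|I|$.

**Quantum Reservoir.** An $n$-qubit reservoir is a family $(T_v)_{v\in D_v}$ of completely positive trace preserving (CPTP) maps on $2^n\times2^n$ matrices. It evolves by $\rho_t=T_{V_t}(\rho_{t-1})$.

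**Echo State Property.** A reservoir has the *echo state property (ESP)* if this recursion has exactly one solution in density matrices for every left-infinite input sequence. All our reservoirs are assumed to have the ESP. If the reservoir is started at time $-h$, its state at time $0$ converges to $\rho_0$ as $h\to\infty$, since by compactness every limit point extends to a solution.

**Readouts.** A Hermitian matrix $O$ defines the functional $H_O=\operatorname{tr}[O\rho_0]$. We write $H_O^h$ for the output of the reservoir started at time $-h$ in the state $\bar\rho=\mathbb E\rho_0$. We measure observables by
$$\|O\|_{\bar\rho}=(\operatorname{tr}[\bar\rho\,O^2])^{1/2},$$
which is at most the operator norm $\|O\|$.

**Classical Reservoir.** A *classical reservoir of dimension $D$* driven by a process $(u_t)$ is a state-affine system
$$z_t=M(u_t)z_{t-1},\qquad z_t\in\mathbb R^D,\qquad (z_t)_1=1 .$$
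Here $M$ is bounded and block lower triangular. Its first diagonal block is the scalar $1$, and its other diagonal blocks are constant with spectral radius below one. Such a system has a unique bounded solution and forgets its initial state exponentially fast.

**Simulation.** A classical reservoir *$\varepsilon$-simulates* a quantum reservoir if, for every Hermitian $O$, there is $w\in\mathbb R^D$ with
$$\|H_O-w^\top z_0\|_2\le\varepsilon\|O\|_{\bar\rho}.$$
By stationarity, the same bound then holds at all times.

### 2.2 Empirical Risk

The target $Y_t\in[-1,1]$ is a causal Bernoulli shift of i.i.d. pairs $(\xi_t,\xi_t^y)$. The loss $\ell:[-1,1]^2\to[0,1]$ is $1$-Lipschitz in each argument. The risk and the empirical risk on one trajectory are
$$R(H)=\mathbb E\,\ell(H(V_{\le0}),Y_0),\qquad \hat R_m(H)=\frac1m\sum_{t=-m+1}^{0}\ell\big(H(\ldots,v^*,v^*,V_{-m+1},\ldots,V_t),Y_t\big),$$
where a fixed $v^*\in D_v$ stands in for the unobserved past.

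## 3. A general class of quantum reservoirs and an upper bound on its dimension

We make two assumptions. The first follows from the input hypotheses of Chmielewski et al.

- $(A^I)$ The set $\mathcal X$ lies in the ball of radius $M_\xi$ in $\mathbb R^q$, and $|G(x)-G(x')|\le L_G\sum_{j\ge0}\lambda^j|x_{-j}-x'_{-j}|$ for some $\lambda\in(0,1)$.
- $(A^T)$ We have $T_v=\sum_{b\in\mathcal A}p_b(v)\Lambda_b$. Here $\mathcal A$ is finite, the $\Lambda_b$ are arbitrary CPTP maps, and $p(v)$ is a probability vector with $L_p$-Lipschitz entries $p_b(v)\ge\kappa>0$.

We call $q,M_\xi,L_G,\lambda,|\mathcal A|,L_p,\kappa$ the *structural constants*. The letter $C$ denotes numbers that depend only on them and may change from line to line.

Assumption $(A^T)$ restricts only the way the input enters. It covers the following cases.

*The two models of Chmielewski et al.* Their partial trace and random reinitialisation reservoirs both have $p(v)=(v,1-v)$ on a compact subinterval of $(0,1)$. We do not use their contraction estimates. The partial trace map is unitary at zero coupling, so it admits no contraction constant below one that is uniform in the couplings.

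*Noisy gates.* Let the input enter through a Lipschitz family of channels on a fixed number of qubits, followed by depolarising noise of any fixed strength on those qubits. The noisy channels lie in a compact subset of the relative interior of the set of channels, hence in the interior of a polytope of channels. Triangulating a slightly shrunken copy of this polytope gives Lipschitz weights bounded below.

*Polynomial readouts.* A polynomial of degree $j$ in expectation values is a linear readout of $j$ copies of the reservoir. These copies form a reservoir of $jn$ qubits with weights $p^{\otimes j}$.

We first write the reservoir map as a mixture of maps that each depend on finitely many innovations.

**Lemma 1.** *Assume $(A^I)$ and $(A^T)$. Then $p(G(x))=\sum_{j\ge0}\pi_jp^{[j]}(x)$, where $p^{[j]}(x)$ is a probability vector depending only on the last $j$ coordinates of $x$. The probability vector $\pi$ depends only on the structural constants, $\pi_0>0$, and $\pi_j\le C\lambda^j$. In particular,*
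$$T_{G(x)}=\sum_{j\ge0}\pi_jT^{[j]}_x,\qquad\pi_j\le C\lambda^j,\tag{1}$$
*where the CPTP map $T_x^{[j]}$ depends only on the last $j$ coordinates of $x$.*

See Appendix A for the proof. For $Q\ge2$, a *$Q$-partition* is a partition of $\mathcal X$ into cells of probability at least $1/Q$. Given one, let $\mathcal P_d\subset L^2$ consist of the functions of degree at most $d$ that depend only on the cells containing the $\xi_t$. Let $P_d$ be the orthogonal projection onto $\mathcal P_d$.

**Lemma 2.** *Assume $(A^I)$ and $(A^T)$. There is $\theta<1$, depending only on the structural constants, such that the following holds. For each $\gamma\in(0,\frac12]$ there is a $Q$-partition with $Q\le\gamma^{-C}$, independent of the reservoir, for which*
$$\|H_O-P_dH_O\|_2\le(\theta^{d/2}+C\gamma)\|O\|_{\bar\rho}\qquad\text{for all }O\text{ and }d.$$

See Appendix B for the proof. The space $\mathcal P_d$ still involves the whole past and has infinite dimension. The next proposition, proved in Appendix C, is the central step.

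**Proposition 3.** *Consider an $n$-qubit reservoir of the form (1), a $Q$-partition, $d\ge1$ and $\delta\in(0,\frac12]$. There is a classical reservoir driven by $\xi$, of dimension at most $(Q^d/\delta)^{Cd}\,n^d$, whose coordinates at time $0$ are an orthonormal basis of a space $W\subset\mathcal P_d$ with*
$$\|(P_d-P_W)H_O\|_2\le d\delta\,\|O\|_{\bar\rho}\qquad\text{for all }O.$$
*Its matrix $M$ is constant on cells and satisfies $\mathbb E[M(\xi_0)M(\xi_0)^\top]=\mathrm{Id}$.*

**Theorem 4.** *Assume $(A^I)$ and $(A^T)$, and let $\varepsilon\in(0,\frac12]$. Every $n$-qubit reservoir with the ESP is $\varepsilon$-simulated by a classical reservoir, driven by the innovations, of dimension at most*
$$\Delta(n,\varepsilon)=e^{C\log^3(1/\varepsilon)}\;n^{C\log(1/\varepsilon)}.$$

*Proof.* In Lemma 2, take $d=\lceil C\log(1/\varepsilon)\rceil$ and $\gamma=\varepsilon/C$, so that the error is at most $\frac\varepsilon2\|O\|_{\bar\rho}$. Apply Proposition 3 with $\delta=\varepsilon/(2d)$, and choose $w$ with $w^\top z_0=P_WH_O$. ∎

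For independent inputs and for linear or nonlinear autoregressions, the simulator needs only the observed input.

**Corollary 5.** *If moreover $V_t=\Psi(V_{t-j},\ldots,V_{t-1},\xi_t)$ for some $j\ge0$ and some measurable $\Psi$, then the classical reservoir in Theorem 4 can be driven by $u_t=(V_{t-j},\ldots,V_t)$.*

*Proof.* Given $V_{t-j},\ldots,V_{t-1}$, the pair $(\xi_t,V_t)$ is independent of $\xi_{<t}$. Hence $\tilde z_t=\mathbb E[z_t\mid V_{\le t}]$ satisfies $\tilde z_t=\mathbb E[M(\xi_t)\mid u_t]\,\tilde z_{t-1}$. This matrix has the required block form. Since $H_O$ is a function of $V_{\le0}$, conditioning does not increase the error. ∎

Theorem 4 also limits the number of tasks that can be solved with finitely many measurement shots.

**Corollary 6.** *In the setting of Theorem 4, let $g_1,\ldots,g_N$ be orthonormal functions of the input history. Suppose that each $g_i$ is estimated with mean square error at most $\frac14$ by the average $\hat g_i$ of $s$ independent measurements of some observable $O_i$ in the state $\rho_0$. Then $N\le3\Delta(n,1/(6\sqrt s))$.*

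*Proof.* We have $\|O_i\|_{\bar\rho}^2/s\le\mathbb E\hat g_i^2\le\frac94$, and $\|H_{O_i}-g_i\|_2\le\frac12$ by Jensen's inequality. With $\varepsilon=1/(6\sqrt s)$, each $g_i$ is therefore within $\frac34$ of $W$. Thus $\dim W\ge\sum_i\|P_Wg_i\|_2^2\ge7N/16$. ∎

## 4. Sharp Bounds for Independent Inputs

Now let the inputs $V_t=\xi_t$ be i.i.d. In place of $(A^I)$ and $(A^T)$, we consider a general *state injection*
$$T_v(\rho)=\Lambda(\rho\otimes\tau_v).$$
Here $\Lambda$ is any CPTP map and $(\tau_v)$ is a fixed measurable family of states, pure or mixed, of a finite-dimensional ancilla. Restricting to its support, we take $\bar\tau=\mathbb E\tau_{V_0}$ to be invertible. Define
$$\eta=\max\Big\{\|\operatorname{tr}[\tau_{V_0}Z]\|_2\ :\ Z=Z^\dagger,\ \operatorname{tr}[\bar\tau Z]=0,\ \operatorname{tr}[\bar\tau^{1/2}Z\bar\tau^{1/2}Z]\le1\Big\}.$$
Let $D(n,\varepsilon)$ be the least dimension that suffices to $\varepsilon$-simulate each $n$-qubit reservoir with this injection by a classical reservoir driven by $V$.

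**Theorem 7.** *We have $\eta\le1$, with equality if and only if some non-constant binary function of $V_0$ can be measured from $\tau_{V_0}$ without error. Fix $\varepsilon\in(0,1)$ and $d\ge1$, and let $n\to\infty$.*

1. *If $\varepsilon>\eta^{d+1}$, then $D(n,\varepsilon)=O(n^d)$.*
2. *If the states $\tau_v$ commute and $\varepsilon<\eta^d$, then $D(n,\varepsilon)=\Omega(n^d)$.*
3. *If $\eta=1$, then $D(n,\varepsilon)\ge(1-\varepsilon^2)2^n$.*

See Appendix D for the proof. For $p(v)=(v,1-v)$ we have $\tau_v=\operatorname{diag}(v,1-v)$ and $\eta^2=\operatorname{Var}V_0/(\mathbb EV_0(1-\mathbb EV_0))$. For example, inputs uniform on $[\frac14,\frac34]$ give $\eta^2=\frac1{12}$, so $D(n,0.01)=\Theta(n^3)$. The pure encoding $\sqrt{1-v}\,|0\rangle+\sqrt v\,|1\rangle$ of Fujii and Nakajima has $\eta<1$ unless the input is supported on $\{0,1\}$.

## 5. Generalisation Bounds for the Class of All Quantum Reservoirs

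We return to $(A^I)$ and $(A^T)$, with $p$ fixed. Let $\mathcal H(n,L,\varepsilon)$ consist of the functionals $H_O$ with $\|O\|\le1$, over all $n$-qubit reservoirs, that vary by at most $\varepsilon$ when the last $L$ inputs are held fixed. A target has *memory $(L,\varepsilon)$* if $Y_0$ is within $\varepsilon$ in $L^1$ of a $[-1,1]$-valued function of the last $L$ innovation pairs.

**Theorem 8.** *Let $\varepsilon\in(0,\frac12]$ and $L\ge1$. There is a finite set $\mathcal N\subset\mathcal H(n,L,\varepsilon)$ with the following property. For every input satisfying $(A^I)$ with the given constants, and every target with memory $(L,\varepsilon)$, a minimiser $\hat H$ of $\hat R_m$ over $\mathcal N$ satisfies*
$$\mathbb E\,R(\hat H)\le\inf_{H\in\mathcal H(n,L,\varepsilon)}R(H)+C\varepsilon\qquad\text{whenever}\qquad m\ge L^{C}\,e^{C\log^3(1/\varepsilon)}\,n^{C\log(1/\varepsilon)}.$$

See Appendix E for the proof. The learner does not know the input law and does not see the innovations. The exponent of $L$ does not depend on $\varepsilon$.

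Call a reservoir *$r$-contractive* if every $T_v$ contracts the Schatten-2 distance between states by a factor $r<1$, as Chmielewski et al. require. After $L$ steps, any two states are then within $2^{(n+1)/2}r^L$ in trace norm. Hence Theorem 8 covers all $r$-contractive reservoirs with $L=O((n+\log(1/\varepsilon))/(1-r))$. The next result shows that the order of the exponent is optimal, and that uniform convergence over the whole class fails.

**Theorem 9.** *Let $p$ be non-constant, $r\in(0,1)$ and $\ell(\hat y,y)=(\hat y-y)^2/4$. There are $c,\beta\in(0,1)$ and a two-valued i.i.d. input such that the following holds for large $n$ and $k=\lfloor cn\rfloor$. Some $r$-contractive $n$-qubit reservoir has a family of readouts $\mathcal G\subset\mathcal H(n,k,0)$ with these properties.*

1. *Let $1\le d\le k$ and $m\le2^{-9}\beta^{2d}\binom kd$. For every learning rule with values in $[-1,1]$, some target with memory $(k,0)$ gives $\mathbb ER(\hat H)-\inf_{\mathcal G}R\ge2^{-10}\beta^{2d}$.*
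2. *If $Y=0$ and $2k\le m\le\frac18e^{\beta^2k/8}$, then $\sup_{H\in\mathcal G}|R(H)-\hat R_m(H)|\ge2^{-8}$ for every sample.*

See Appendix F for the proof. Taking $d$ proportional to $\log(1/\varepsilon)$ in part 1 and comparing with Theorem 8 gives the sample complexity of all $r$-contractive reservoirs. For targets with memory $O(n)$ and small fixed $\varepsilon$, it is $n^{\Theta(\log(1/\varepsilon))}$.

## 6. Discussion

The dimension that a signal can reach in a quantum reservoir is limited by the injection. For independent inputs and state injection, it is exponential exactly when an input bit can be read without error. Otherwise it is polynomial at fixed accuracy, whatever the Hamiltonian and however long the memory. Under $(A^I)$ and $(A^T)$ it remains quasi-polynomial at inverse-polynomial accuracy.

The results have several limits. The approximation is in mean square under a fixed input law, and the constants are large. We prove that the simulator and the set $\mathcal N$ exist but give no efficient construction, so a computational quantum advantage is not excluded. Outside the setting of Corollary 5, the simulator is driven by the innovations. Pure-state injection is treated only for independent inputs. Noiseless unitary injection, and injection into a growing number of qubits, are not covered, and they are natural places to look for an exponential gain in dimension.

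## Appendix A. Proof of Lemma 1

The construction follows the random Markov representations of Kalikow (1990) and Comets et al. (2002). Fix $x^*\in\mathcal X$ and put $p^{(j)}(x)=p(G(\ldots,x^*,x^*,x_{-j+1},\ldots,x_0))$. Then $p^{(j)}\to p\circ G$, and $\|p^{(j)}-p^{(j-1)}\|_\infty\le K_0\lambda^j$ for a structural constant $K_0>0$. Choose $j_0\ge1$ with $\sum_{j>j_0}K_0\lambda^j<\kappa/2$, and set
$$\pi_0=|\mathcal A|\kappa/2,\qquad\pi_j=|\mathcal A|K_0\lambda^j\quad(j>j_0),\qquad\pi_{j_0}=1-\pi_0-\sum_{j>j_0}\pi_j .$$
All other $\pi_j$ are zero. Note that $1-\pi_{j_0}<|\mathcal A|\kappa\le1$. With $\mathbf u$ the uniform vector on $\mathcal A$, set
$$p^{[0]}=\mathbf u,\qquad p^{[j]}=\mathbf u+\frac{p^{(j)}-p^{(j-1)}}{\pi_j}\quad(j>j_0),\qquad p^{[j_0]}=\frac{p^{(j_0)}-(1-\pi_{j_0})\mathbf u}{\pi_{j_0}}.$$
These are probability vectors, and $\sum_j\pi_jp^{[j]}$ telescopes to $p\circ G$. Finally put $T_x^{[j]}=\sum_bp_b^{[j]}(x)\Lambda_b$. ∎

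## Appendix B. Proof of Lemma 2

Let $(\nu_t)_{t\in\mathbb Z}$ be i.i.d. with law $\pi$, independent of $\xi$. We say that time $s$ *reads* time $t$ if $s-\nu_s<t\le s$. We prove the bound for $F=H_O^h$, with $\|O\|_{\bar\rho}^2$ replaced by $a_h=\mathbb EH^h_{O^2}$. The lemma follows by letting $h\to\infty$.

**Large sets are rarely read.** We claim that for some $\theta<1$ and every finite $I$,
$$\mathbb P(\text{every }t\in I\text{ is read})\le\theta^{|I|}.\tag{2}$$
Let $t=\min I$, and let $\sigma$ be the least $k\ge1$ with $\nu_{t+k-1}\ge k$. Then $t$ is read exactly when $\sigma<\infty$. We have $\mathbb P(\sigma=k)\le C\lambda^k$ and $\mathbb P(\sigma=\infty)=\prod_{k\ge1}\mathbb P(\nu_0<k)>0$. So we can choose $\theta<1$ with $\sum_{k<\infty}\mathbb P(\sigma=k)\theta^{-k}\le1$.

The set $I\cap[t+k,\infty)$ has at least $|I|-k$ elements. Whether they are all read depends only on $(\nu_s)_{s\ge t+k}$, so it is independent of $\{\sigma=k\}$. Induction on $|I|$ gives (2).

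**Degree.** By (1), $F=\mathbb E_\nu F^\nu$, where $F^\nu$ is the output obtained by applying $T^{[\nu_t]}_{\xi_{\le t}}$ at each time $t$. The inequality $(\operatorname{tr}[O\rho])^2\le\operatorname{tr}[O^2\rho]$ gives $\mathbb E_\nu\|F^\nu\|_2^2\le a_h$. The component $F_I^\nu$ vanishes unless all of $I$ is read. By (2) and Cauchy–Schwarz, $\|F_I\|_2^2\le\theta^{|I|}\mathbb E_\nu\|F_I^\nu\|_2^2$. Hence
$$\sum_{|I|>d}\|F_I\|_2^2\le\theta^da_h.\tag{3}$$

**Sensitivity.** Fix a past $x$. Then $F(x)=\mathbb E_xf(B)$, where $f(B)=\operatorname{tr}[O\Lambda_{B_0}\cdots\Lambda_{B_{-h+1}}\bar\rho]$ and the symbols $B_u$ are independent with laws $p^u=p(G(x_{\le u}))$.

For each $t$, let $x^t$ be obtained from $x$ by moving $x_t$ to another point of $\mathcal X$, at distance $\delta_t$. This changes $p^u$ by a vector $e^{t,u}$ that vanishes for $u<t$ and has norm at most $C\delta_t\lambda^{u-t}$ otherwise. Let $\Gamma_t$ be the likelihood ratio of $B$ under $x^t$ with respect to $x$. Since the $\delta_t$ are bounded,
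$$\big|\mathbb E_x(\Gamma_s-1)(\Gamma_t-1)\big|=\Big|\prod_u\Big(1+\sum_b\frac{e_b^{s,u}e_b^{t,u}}{p_b^u}\Big)-1\Big|\le C\delta_s\delta_t\lambda^{|s-t|}.$$
The Gram matrix of the functions $(\Gamma_t-1)/\delta_t$ therefore has norm at most $C$. As $F(x^t)-F(x)=\mathbb E_x[f\,(\Gamma_t-1)]$, we get $\sum_t(F(x^t)-F(x))^2/\delta_t^2\le C\,\mathbb E_xf^2$.

Let $l_t(x)$ be the supremum of $|F(x^t)-F(x)|/\delta_t$ over all moves of $x_t$. The moves were arbitrary, so
$$\mathbb E\sum_tl_t(\xi_{\le0})^2\le Ca_h.\tag{4}$$

**Cells.** Split $\mathcal X$ into $N_0\le(C/\gamma)^q$ pieces of diameter at most $\gamma$. Call a piece *light* if its probability is below $\gamma^2/N_0^2$, and merge all light pieces into the heaviest piece. This gives a $Q$-partition with $Q=N_0^2/\gamma^2$.

Let $\xi_t'$ be a resampling of $\xi_t$ within its cell. Given $\xi$, it lies in a light piece with probability at most $\gamma^2$. If neither $\xi_t$ nor $\xi_t'$ lies in a light piece, then $|\xi_t-\xi_t'|\le\gamma$. Since the pair is exchangeable, the resampling changes $F$ by at most $C\gamma^2\,\mathbb E\,l_t^2$ in mean square. The Efron–Stein inequality, applied conditionally on the cells, and (4) give
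$$\|F-\mathbb E[F\mid\text{cells}]\|_2^2\le C\gamma^2a_h.$$
Finally, $P_d$ is the product of this conditional expectation and the projection onto degree at most $d$, and these two projections commute. Combining the last bound with (3) completes the proof. ∎

## Appendix C. Proof of Proposition 3

We represent the reservoir by contractions on a Hilbert space and show that few directions of $\mathcal P_d$ are visible to it. We then turn these directions into a recursive system, one degree at a time.

Let $\chi_0=1,\chi_1,\ldots$ be a finite orthonormal basis of the functions on $\mathcal X$ that are constant on cells. Write $(x,y)$ for the past $x$ followed by the innovation $y$, and define
$$(S_aF)(x,y)=\chi_a(y)F(x).$$
The $S_a$ are isometries of $L^2$ with mutually orthogonal ranges, and $\sum_aS_aS_a^*$ is the identity on $\mathcal P_d$. Let $\mathcal F_k$ be the part of $\mathcal P_d$ of degree exactly $k$. Sorting the product basis by its most recent non-constant factor gives
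$$\mathcal F_k=\bigoplus_{s\ge0}\bigoplus_{a\ge1}S_0^sS_a\mathcal F_{k-1},\qquad k\ge1.\tag{5}$$

### C.1 A Hilbert space of observables

Let $(\nu_t)$ be as in Appendix B and put $U_t=\sup_{s>t}(\nu_s-s+t)_+$. This is the number of times up to $t$ that are read after $t$. The process $U$ is stationary and independent of $\xi$. Moreover $\mathbb P(U_0>j)\le C\lambda^j$, the variable $\nu_0$ is independent of $U_0$, and $U_{-1}=(\max(U_0,\nu_0)-1)_+$.

Consider bounded measurable functions $X(j;x)$ with Hermitian values, such that $X(j;\cdot)$ depends only on the last $j$ coordinates. Writing $\rho_0=\rho(\xi_{\le0})$, define
$$(JX)(x)=\mathbb E_U\operatorname{tr}[\rho(x)X(U_0;x)],\qquad\|X\|_{\mathcal K}^2=\mathbb E\,J(X^2).$$
Let $\mathcal K$ be the real Hilbert space obtained by removing null vectors and completing. Then $J:\mathcal K\to L^2$ is a contraction. A constant function $X=O$ has $JX=H_O$ and $\|X\|_{\mathcal K}=\|O\|_{\bar\rho}$.

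**Lemma 10.** *There are operators $A_a$ on $\mathcal K$ with $S_a^*J=JA_a$ and $\sum_a\|A_aX\|_{\mathcal K}^2\le\|X\|_{\mathcal K}^2$.*

*Proof.* Set
$$X^\uparrow(j;x,y)=\mathbb E\Big[\big(T^{[\nu_0]}_{(x,y)}\big)^*X(U_0;(x,y))\ \Big|\ U_{-1}=j\Big],\qquad(A_aX)(j;x)=\mathbb E_y\big[\chi_a(y)X^\uparrow(j;x,y)\big].$$
On $\{U_{-1}=j\}$ we have $U_0,\nu_0\le j+1$. So $(A_aX)(j;\cdot)$ depends only on the last $j$ coordinates, as required. By (1) and the independence of $\nu_0$ and $U_0$,
$$\mathbb E_U\operatorname{tr}[\rho(x)X^\uparrow(U_{-1};x,y)]=(JX)(x,y).\tag{6}$$
Multiplying by $\chi_a(y)$ and averaging over $y$ gives $JA_aX=S_a^*JX$.

The map $X\mapsto X^\uparrow$ is unital and completely positive. The Bessel and Kadison–Schwarz inequalities give the matrix inequality
$$\sum_a(A_aX)^2\le\mathbb E_y(X^\uparrow)^2\le\mathbb E_y(X^2)^\uparrow.$$
Take the trace against $\rho(x)$, average, and apply (6) to $X^2$. ∎

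### C.2 Few directions are visible

We use three standard facts.

- *Hypercontractivity* (O'Donnell, 2014, Theorem 10.21). For $F\in\mathcal P_d$ and $u\ge2$, we have $\|F\|_u\le(uQ)^{d/2}\|F\|_2$.
- *Matrix Gaussian series* (Tropp, 2015, Theorem 4.6.1). For Hermitian $2^n\times2^n$ matrices $X_i$ and independent standard Gaussians $\zeta_i$, we have $\mathbb E\lambda_{\max}(\sum_i\zeta_iX_i)\le(2n\log2\,\|\sum_iX_i^2\|)^{1/2}$.
- *Sudakov's inequality* (Vershynin, 2018, Section 7.4). A set $\Sigma\subset\mathbb R^N$ with Gaussian width $\omega=\mathbb E\sup_{z\in\Sigma}z\cdot\zeta$ contains an $\alpha$-net whose cardinality has logarithm at most $C\omega^2/\alpha^2$.

The argument combines the small metric entropy behind the learnability of quantum states (Aaronson, 2007) with the proof of the classical level-$d$ inequality.

**Lemma 11.** *If $g_1,\ldots,g_N\in\mathcal P_d$ are orthonormal and $\|J^*g_i\|_{\mathcal K}\ge\delta$ for all $i$, then $N\le N_*:=(Q^d/\delta)^{Cd}n^d$.*

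*Proof.* Choose bounded $X_i$ with $\|X_i\|_{\mathcal K}\le1$ and $\langle g_i,JX_i\rangle\ge\delta/2$. Let $Z_i$ be the outcome of measuring $X_i(U_0;\xi_{\le0})$ in the state $\rho_0$. Then $\mathbb EZ_i^2\le1$ and $\mathbb Eg_iZ_i\ge\delta/2$.

Put $K=64(4Q)^d/\delta^2$, and choose $j\le C\log(1/\delta)$ with $\mathbb P(U_0>j)\le\delta^2/64$. As $U_0$ is independent of $g_i$, Hölder's and Markov's inequalities give
$$\mathbb E|g_iZ_i|1_{U_0>j}\le\delta/8,\qquad\mathbb E|g_iZ_i|1_{|Z_i|>K}\le\|g_i\|_4K^{-1/2}\le\delta/8.$$
So the truncations $X_i'=1_{U_0\le j}\,X_i1_{[-K,K]}(X_i)$ satisfy
$$\mathbb E\sum_ig_i\operatorname{tr}[\rho_0X_i']\ge N\delta/4.\tag{7}$$

Condition on $\mathcal C=\sigma(U_0,\xi_{-j+1},\ldots,\xi_0)$. This fixes the matrices $X_i'$, and hence the set
$$\Sigma=\{(\operatorname{tr}[\rho X_i'])_{i\le N}:\rho\text{ a state}\}\subset[-K,K]^N.$$
Its Gaussian width is at most $K\sqrt{2nN}$. So it contains a $(\delta\sqrt N/8)$-net $\Sigma'$ with $\log|\Sigma'|\le CK^2n/\delta^2$.

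Write $g=(g_i)_{i\le N}$. It depends only on the cells, and on the cells our conditioning amounts to conditioning on an event of probability at least $Q^{-j}$. For $z\in\Sigma'$ we have $\|z\cdot g\|_2\le K\sqrt N$. Take $u=2+j\log Q+CK^2n/\delta^2$. Then
$$\mathbb E\Big[\max_{z\in\Sigma'}|z\cdot g|\ \Big|\ \mathcal C\Big]\le(|\Sigma'|Q^j)^{1/u}(uQ)^{d/2}K\sqrt N\le e\,(uQ)^{d/2}K\sqrt N.$$
Since $\mathbb E|g|\le\sqrt N$, passing from $\Sigma$ to $\Sigma'$ in (7) costs at most $N\delta/8$. Hence $N\le(8eK/\delta)^2(uQ)^d\le N_*$. ∎

### C.3 An invariant subspace

The span of the visible directions need not obey a recursion. We repair this with an abstract form of the theorem of Adamyan, Arov and Krein (1971), which Balle et al. (2021) used for one-letter weighted automata. The lemma is known. The fixed point argument is due to Iokhvidov and Ky Fan, and was applied in this way by Treil and Volberg (1994). We include it for completeness.

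**Lemma 12.** *Let $S$ be an isometry of a real Hilbert space $E$. Let $B\ge0$ be compact, with $S^*BS\le B$ and at most $N$ eigenvalues in $[\delta^2,\infty)$. Then there is a closed $S$-invariant subspace of codimension at most $N$ on which $\langle Bf,f\rangle\le\delta^2\|f\|^2$.*

*Proof.* Choose $0<s<\delta$ such that $B$ has no eigenvalue in $[s^2,\delta^2)$. The form $[f]=\langle(s^2-B)f,f\rangle$ satisfies $[Sf]\ge[f]$. In an equivalent Hilbert norm it equals $\|f_+\|^2-\|f_-\|^2$, where $E=E_+\oplus E_-$ and $\dim E_-\le N$. The set $\mathcal Z$ of contractions $E_+\to E_-$ is convex and compact in the weak operator topology.

For $Z\in\mathcal Z$, the form is non-negative on the image of the graph of $Z$ under $S$. That image is therefore contained in the graph of some $Z'\in\mathcal Z$. In block form, this containment reads
$$Z'(S_{++}+S_{+-}Z)=S_{-+}+S_{--}Z.$$
The solutions $Z'$ form a non-empty convex set. The relation is closed in $\mathcal Z\times\mathcal Z$ because $E_-$ is finite-dimensional.

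By the Kakutani–Fan–Glicksberg theorem, a closed relation with non-empty convex values on a compact convex subset of a locally convex space has a fixed point. The graph of a fixed point is the required subspace. ∎

### C.4 The classical reservoir

Let $W_0=\mathcal F_0$ be the constants. Given $W_{k-1}\subset\mathcal F_{k-1}$, put
$$E_k=\bigoplus_{s\ge0}\bigoplus_{a\ge1}S_0^sS_aW_{k-1}\subset\mathcal F_k,\qquad B_k=P_{E_k}JJ^*|_{E_k}.$$
The space $E_k$ is invariant under $S_0$ and $S_0^*$. Lemma 11, applied at every threshold, shows that $B_k$ is compact, with at most $N_*$ eigenvalues in $[\delta^2,\infty)$. By Lemma 10, $\|J^*S_0f\|=\|A_0^*J^*f\|\le\|J^*f\|$.

Lemma 12 now gives an $S_0$-invariant subspace $E_k'\subset E_k$, of codimension at most $N_*$, with $\|P_{E_k'}J\|\le\delta$. Let $W_k=E_k\ominus E_k'$. Then
$$\dim W_k\le N_*,\qquad S_0^*W_k\subset W_k,\qquad S_a^*W_k\subset W_{k-1}\quad(a\ge1).\tag{8}$$

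**Error.** Let $e_k=\|(P_{\mathcal F_k}-P_{W_k})J\|$, so that $e_0=0$. By (5) and Lemma 10,
$$\begin{aligned}\|(P_{\mathcal F_k}-P_{E_k})JX\|_2^2&=\sum_{s\ge0}\sum_{a\ge1}\|(P_{\mathcal F_{k-1}}-P_{W_{k-1}})JA_aA_0^sX\|_2^2\\&\le e_{k-1}^2\sum_{s\ge0}\big(\|A_0^sX\|_{\mathcal K}^2-\|A_0^{s+1}X\|_{\mathcal K}^2\big)\le e_{k-1}^2\|X\|_{\mathcal K}^2.\end{aligned}$$
The sum over the past telescopes, which is why the length of the memory plays no role. It follows that $e_k^2\le e_{k-1}^2+\delta^2\le k\delta^2$. Thus $W=\bigoplus_{k\le d}W_k$ satisfies $\|(P_d-P_W)J\|\le d\delta$ and $\dim W\le1+dN_*$.

**Recursion.** Take an orthonormal basis $f_1=1,f_2,\ldots$ of $W$, ordered by the spaces $W_k$. Put $z_t=(f_i(\xi_{\le t}))_i$ and $(M_a)_{ij}=\langle S_a^*f_i,f_j\rangle$. By (8), the identity $f_i=\sum_aS_aS_a^*f_i$ reads
$$z_t=M(\xi_t)z_{t-1},\qquad M(y)=\sum_a\chi_a(y)M_a.$$
The same identity gives $\sum_aM_aM_a^\top=\mathrm{Id}$. By (8), $M$ is block lower triangular, with constant diagonal blocks representing $S_0^*|_{W_k}$. For $k\ge1$, (5) shows that the powers of $S_0^*$ tend strongly to zero on $\mathcal F_k$. So these blocks have spectral radius below one, and the stationary solution $z$ agrees almost surely with the bounded one. ∎

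## Appendix D. Proof of Theorem 7

Give the Hermitian matrices on the ancilla the inner product $\operatorname{tr}[\bar\tau^{1/2}Z\bar\tau^{1/2}Z']$, and let $(\Phi Z)(v)=\operatorname{tr}[\tau_vZ]$. The map $\Phi$ sends the identity to the constant $1$. It sends the orthogonal complement of the identity to centred functions, with norm $\eta$.

**The value of $\eta$.** The adjoint is $\Phi^*g=\bar\tau^{-1/2}\mathbb E[g(V_0)\tau_{V_0}]\bar\tau^{-1/2}$. So $\Phi\Phi^*$ is a Markov operator with symmetric kernel $k(v,v')=\operatorname{tr}[\tau_v\bar\tau^{-1/2}\tau_{v'}\bar\tau^{-1/2}]\ge0$. Hence $\eta\le1$.

If $\eta=1$, some non-constant $g$ satisfies $\mathbb E\,k(V_0,V_1)(g(V_0)-g(V_1))^2=0$. The indicator $g'$ of a non-trivial superlevel set of $g$ is then fixed by $\Phi\Phi^*$. The matrix $Z=\Phi^*g'$ satisfies $0\le Z\le\mathrm{Id}$ and $\Phi Z=g'$, so it measures $g'(V_0)$ without error. Conversely, any such $Z$ has squared norm at most $\operatorname{tr}[\bar\tau Z]=\|\Phi Z\|_2^2$. Centring it gives $\eta=1$.

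**Part 1.** Here $\eta<1$. The low-degree estimate is a tensorisation argument as in Cao and Lu (2019); for qubits, compare Chen et al. (2024, Lemma 4.1).

We have $H_O^h=\Phi^{\otimes h}Z$, where $Z$ is the Heisenberg evolution of $O$ to the $h$ ancillas. By Cauchy–Schwarz and Kadison–Schwarz, the squared norm of $Z$ is at most $\operatorname{tr}[\bar\tau^{\otimes h}Z^2]\le\|O\|_{\bar\rho}^2$. Split each tensor factor into the span of the identity and its complement. This gives an orthogonal sum $Z=\sum_IZ_I$ with $\|(H_O^h)_I\|_2\le\eta^{|I|}\|Z_I\|$. So the part of $H_O^h$ of degree above $d$ has norm at most $\eta^{d+1}\|O\|_{\bar\rho}$.

The range of $\Phi$ is finite-dimensional. For every $\gamma>0$ there is therefore a finite partition with $\|f-\mathbb E[f\mid\text{cell}]\|_2\le\gamma\|f-\mathbb Ef\|_2$ on this range. Summing over coordinates,
$$\|H_O^h-\mathbb E[H_O^h\mid\text{cells}]\|_2^2\le\gamma^2\sum_I|I|\,\|(H_O^h)_I\|_2^2\le\gamma^2\sup_k(k\eta^{2k})\,\|O\|_{\bar\rho}^2.$$
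Both bounds pass to $H_O$. Representation (1) holds with $\pi_1=1$, so Proposition 3 applies. Since $\varepsilon>\eta^{d+1}$, we can take $\gamma$ and $\delta$ small enough independently of $n$.

**Parts 2 and 3.** If $N$ orthogonal functions of norm $a$ all lie within $\varepsilon$ of a subspace, its dimension is at least $(1-\varepsilon^2/a^2)N$.

For commuting states, $\eta$ is attained by a diagonal matrix, that is, by a standardised function $\phi$ of the outcome $B_t$ of measuring $\tau_{V_t}$ in the common eigenbasis. Let the reservoir be a shift register holding the last $k=\Omega(n)$ outcomes. The $\binom kd$ observables $\prod_{t\in I}\phi(B_t)$ with $|I|=d$ have $\|O\|_{\bar\rho}=1$. Their outputs are orthogonal with norm $\eta^d$, which proves part 2.

If $\eta=1$, let the register hold the last $n$ error-free bits. The $2^n$ products of the standardised bits have $\|O\|_{\bar\rho}=1$ and orthonormal outputs, which proves part 3. ∎

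## Appendix E. Proof of Theorem 8

Write $\mathcal H=\mathcal H(n,L,\varepsilon)$. For $H\in\mathcal H$, let $\tilde H$ be obtained by setting all but the last $L$ inputs to $v^*$. Then $|H-\tilde H|\le\varepsilon$. Moreover $\tilde H=\mathbb E[f_H(B)\mid V]$, where $f_H:\mathcal A^L\to[-1,1]$ and the symbols $B_t\sim p(V_t)$ are conditionally independent. In particular, $\tilde H$ is $C$-Lipschitz for the $\ell^1$ distance on inputs. By $(A^I)$, $H$ is therefore uniformly within $2\varepsilon$ of a $[-1,1]$-valued function $H'$ of the last $L'=L+\lceil C\log(1/\varepsilon)\rceil$ innovations.

**A net for one input law.** Take the simulator from the proof of Theorem 4, for which $|w|\le1$ and $\mathbb Ez_0=e_1$. Conditioning on the last $L'$ innovations shows that $H$ is within $C\varepsilon$ in $L^2$ of
$$w^\top M(\xi_0)\cdots M(\xi_{-L'+1})e_1.$$
The partition does not depend on $H$. After padding with zeros to dimension $D=\lceil\Delta(n,\varepsilon)\rceil$, the block row $\mathbf M=[M_0\ M_1\ \cdots]$ has at most $QD^2$ entries and operator norm at most one.

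Since $\mathbb E|M(\xi_0)^\top u|^2=|\mathbf M^\top u|^2$ for every vector $u$, the displayed function is $1$-Lipschitz in $w$ and $L'$-Lipschitz in $\mathbf M$, as an element of $L^2$. By a volume argument, $\mathcal H$ contains a $C\varepsilon$-net whose cardinality has logarithm at most $CQD^2\log(L/\varepsilon)$.

**A net for all input laws.** Let $B'$ be a conditionally independent copy of $B$. Then
$$\|\tilde H_1-\tilde H_2\|_2^2=\mathbb E\big[(f_{H_1}-f_{H_2})(B)\,(f_{H_1}-f_{H_2})(B')\big].$$
So if two input laws give laws of $(B_t,B_t')_{-L<t\le0}$ within $\varepsilon^2$ in total variation, their metrics on $\mathcal H$ differ by at most $C\varepsilon$. We count these laws.

Apply Lemma 1 to $p\otimes p$. The pair $(B_t,B_t')$ can then be drawn using only the innovations that time $t$ reads, and the law of $\nu$ does not depend on the input law. Call $t$ a *cut* if no later time reads a time up to $t$.

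The event that $t_0<\cdots<t_i$ are consecutive cuts is an intersection of independent events: one for each gap $(t_{l-1},t_l]$, involving only the $\nu_s$ in that gap, and one involving $(\nu_s)_{s>t_i}$. Different gaps use disjoint innovations. Given this event, the words of pairs in the gaps are therefore independent, and a gap of length $j$ carries a law $\mu_j$ on $(\mathcal A^2)^j$ that does not depend on its position.

Every unread time is a cut. By (2), there is $j_1\le C\log(L/\varepsilon)$ such that all gaps meeting $(-L,0]$ have length at most $j_1$, except with probability $\varepsilon^2/2$. At most $L$ gaps meet this interval. So it suffices to know $\mu_1,\ldots,\mu_{j_1}$ within $\varepsilon^2/(2L)$ in total variation. These laws have at most $(L/\varepsilon)^C$ entries in all.

The input laws thus fall into at most $\exp((L/\varepsilon)^C)$ groups within which the metrics differ by at most $C\varepsilon$. Choose one net for each group, and let $\mathcal N$ be their union. It is a $C\varepsilon$-net for every input law, and
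$$\log|\mathcal N|\le(L/\varepsilon)^C+CQD^2\log(L/\varepsilon).$$

**Empirical risk.** Replace $H$ by $H'$ and the target by its finite-memory approximation. Uniformly in $H$, this changes $R$ and $\hat R_m$ by at most $C\varepsilon+L/m$ in expectation. The resulting loss terms are independent within each residue class modulo $L'$. Hoeffding's inequality and a union bound give
$$\mathbb E\max_{H\in\mathcal N}|R(H)-\hat R_m(H)|\le C\varepsilon+\frac Lm+C\sqrt{\frac{L'\log(2|\mathcal N|)}m}.$$
This is at most $C\varepsilon$ for $m$ as in the theorem. Since $\min_{\mathcal N}R\le\inf_{\mathcal H}R+C\varepsilon$, the claim follows. ∎

## Appendix F. Proof of Theorem 9

**The input.** Choose $v^\pm$ with $p(v^+)\ne p(v^-)$. These two vectors are linearly independent, so there are $\phi:\mathcal A\to[-1,1]$ and $\beta\in(0,1)$ with $\sum_bp_b(v^\pm)\phi(b)=\pm\beta$. Let $V_t=v^{\xi_t}$, where the $\xi_t$ are uniform signs. On receiving the symbol $b$, the reservoir draws a sign $s_t$ with mean $\phi(b)$. Thus $\mathbb E[s_t\mid\xi]=\beta\xi_t$.

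**The reservoir.** Let $g=\lceil2/r^2\rceil$ and define $\alpha$ by $(1-\alpha)^k=\frac12$. Label $N_1\le(2g)^{2k}$ basis states by the words of length below $2k$ over $\{\pm1\}\times\{1,\ldots,g\}$. Call the remaining basis states the *sink*. For small $c$, the sink has at least $gN_1$ states.

At each step, the reservoir is measured in this basis. With probability $\alpha$ it is reset to the empty word. Otherwise, a word of length below $2k-1$ is extended by $(s_t,i)$ with $i$ uniform, and any other state is sent to a uniform state of the sink.

Let $A$ be traceless and Hermitian, with Schatten-2 norm one. The reset annihilates $A$. The part of its image on the words has squared norm at most $1/g$. The image is uniform on the sink, with total mass $-(1-\alpha)\sum_{|w|<2k-1}A_{ww}$. That part has squared norm at most $N_1/(gN_1)$. So the reservoir is $r$-contractive, and in particular has the ESP.

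With probability $(1-\alpha)^k-(1-\alpha)^{2k}=\frac14$, independently of the signs, the state is a word of length at least $k$. Such a word records $s=(s_{-k+1},\ldots,s_0)$. For each $f:\{\pm1\}^k\to[-1,1]$, a diagonal observable of norm at most one therefore gives
$$H_f=\tfrac14\,\mathbb E[f(s)\mid V].$$
Let $\mathcal G$ be the set of these functionals.

**Part 1.** Let $N=\binom kd$. Draw independent uniform signs $\sigma_I$ for the $d$-element subsets $I$ of the last $k$ times, and put
$$P_\sigma(x)=N^{-1/2}\sum_I\sigma_I\prod_{t\in I}x_t,\qquad H_\sigma=H_{\operatorname{sign}P_\sigma}.$$
Since $\mathbb E[\xi_t\mid s_t]=\beta s_t$, Khintchine's inequality gives
$$\mathbb E_\sigma\langle H_\sigma,P_\sigma\rangle=\tfrac14\beta^d\,\mathbb E|P_\sigma(s)|\ge\beta^d/8.$$

Let the targets be conditionally independent signs with conditional means $H_\sigma(V_{\le t})$. The excess risk of $\hat H$ is then $\frac14\|\hat H-H_\sigma\|_2^2$. The inputs and the learner's own randomness are independent of $\sigma$. Given them, $\hat H$ ranges over at most $2^m$ functions.

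For each fixed function $H$ bounded by one, $\langle H,P_\sigma\rangle$ is sub-Gaussian in $\sigma$ with variance proxy $1/N$. Hence $\mathbb E\langle\hat H,P_\sigma\rangle\le\sqrt{2m/N}\le\beta^d/16$. As $\|P_\sigma\|_2=1$, we get $\mathbb E\|\hat H-H_\sigma\|_2\ge\beta^d/16$. By Jensen's inequality, some $\sigma$ has expected excess risk at least $2^{-10}\beta^{2d}$.

**Part 2.** The sample contains at least $m/2$ complete windows of $k$ innovations. Let $f(s)=1$ if $s$ has inner product at least $\beta k/2$ with one of these windows, and $f(s)=0$ otherwise.

By Hoeffding's inequality, $4H_f\ge1-e^{-\beta^2k/8}\ge\frac78$ on each of these windows. On a fresh input $s$ is uniform, so $\mathbb E(4H_f)^2\le\mathbb Ef(s)\le me^{-\beta^2k/8}\le\frac18$. Therefore
$$\hat R_m(H_f)-R(H_f)\ge\frac1{64}\Big(\frac12\cdot\frac{49}{64}-\frac18\Big)>2^{-8}.\qquad∎$$
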